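# A Three-Step Proof of the Equivalent Partition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be discrete variables, and let $Y$ be independent of a target $Z$ given $X$. Lemeire, Dirkx, Maes and Meganck characterized when $X$ is also independent of $Z$ given $Y$. This happens exactly when the support of $(X,Y)$ defines an *equivalent partition*: no value of $Y$ occurs with two values of $X$ that give different distributions for $Z$. We prove their theorem from the definitions by a single chain of three equivalences. The hypothesis is used once, the two directions are obtained together, and no auxiliary variable, graph or indexing of blocks is constructed. The original assumption that $X$ and $Z$ are dependent is not needed. The theorem and the elementary facts behind the proof are known; the contribution is the shorter argument.

## 1 INTRODUCTION

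Constraint-based algorithms for learning causal models remove an edge when they find a conditional independence between its endpoints. This can go wrong when two variables screen each other off from a third, because both edges to the third variable are then lost. For strictly positive distributions, the intersection condition [Pea88]

$$X \perp\!\!\!\perp Z \mid Y \;\wedge\; Y \perp\!\!\!\perp Z \mid X \;\Rightarrow\; X,Y \perp\!\!\!\perp Z \tag{1}$$

guarantees that neither variable was informative about $Z$ in the first place. Distributions with zeros need not satisfy it.

Lemeire, Dirkx, Maes and Meganck [LDMM06] call $X$ and $Y$ *information-equivalent* for $Z$ when both premises of Eq. (1) hold although the two variables depend on $Z$. Their main theorem, Theorem 2 of the report, describes this situation for discrete variables in terms of the pairs $(x,y)$ that can occur. That theorem is our subject. The graphical models that the report goes on to develop under further assumptions are not treated here.

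Our proof reads each side of the theorem as saying that a certain function of $x$ is constant once $y$ is fixed. On one side the function is $P(Z \mid x,y)$, and on the other it is $P(Z \mid x)$. The hypothesis says that these are the same function.

Section 2 fixes the notation and section 3 reviews earlier proofs. Section 4 proves the theorem, compares the arguments and records some consequences.

## 2 PRELIMINARIES

As in [LDMM06], $X$ and $Y$ are discrete, except in section 4.4. Their domains may be finite or countably infinite, and either variable may stand for a finite tuple of variables. The target $Z$ may take values in any measurable space.

The domains $X_{dom}$ and $Y_{dom}$ consist of the values of positive probability. For $X$, the report uses the same convention, without which $P(Z \mid x)$ would be undefined. For $Y$, adding values of probability zero changes neither side of the theorem. We write

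$$x \,\Re\, y \quad\text{when}\quad P(x,y) > 0,$$

and then call $x$ and $y$ **related**.

**Definition 1** *The **conditional independence** $X \perp\!\!\!\perp Z \mid Y$ holds if $P(Z \mid x,y) = P(Z \mid y)$ whenever $x \,\Re\, y$. Likewise, $Y \perp\!\!\!\perp Z \mid X$ holds if $P(Z \mid x,y) = P(Z \mid x)$ whenever $x \,\Re\, y$.*

**Definition 2** *The **$Z$-partition** of $X_{dom}$ places $x$ and $x'$ in the same block exactly when $P(Z \mid x) = P(Z \mid x')$.*

## 3 RELATED WORK

The closest work is the original proof [LDMM06], which treats the two implications separately. For sufficiency, it numbers the blocks of $X_{dom}$ and of $Y_{dom}$ so that they match, and reduces both $P(Z \mid X,Y)$ and $P(Z \mid Y)$ to the distribution of $Z$ given the block number. For necessity, it argues by contradiction.

In information theory, the same phenomenon is described by the *double Markov lemma* of Csiszár and Körner [CK11, Problem 16.25]. The premises of Eq. (1) yield a variable $J$ that is both a function of $X$ and a function of $Y$, and that satisfies $X,Y \perp\!\!\!\perp Z \mid J$. Proofs are given by Kaced and Romashchenko [KR13, Lemma 1] and by Banerjee and Griffith [BG15, Lemma 2]. One can take $J$ to be the connected component of $(X,Y)$ in the bipartite graph of $\Re$, as in the survey by Boege [Boe25, Theorem 3.7]. Hayashi and Zhao [HZ26], who study the quantum analogue, recall that $J$ can also be the conditional distribution of the target. That choice corresponds to the $Z$-partition, which is the classical minimal sufficient statistic of $X$ for $Z$.

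Dawid [Daw80] gave measure-theoretic conditions for intersection. Fink [Fin11] decomposed the binomial ideal defined by its premises. Peters [Pet15] treated continuous densities by propagating the equality of conditional distributions along paths in the support.

The first step of our proof is the familiar criterion that conditional independence holds when a conditional distribution does not vary with one of its arguments [Daw79]. We include its justification, so no result from the literature is assumed.

## 4 VIOLATION OF THE INTERSECTION CONDITION

We first state and prove the characterization. The remaining subsections are not needed for its proof.

### 4.1 EQUIVALENT PARTITION

The following restates Definition 5 of [LDMM06].

**Definition 3** *The relation $\Re$ defines an **equivalent partition** in $Y_{dom}$ to a given partition of $X_{dom}$ if*

1. *no $y$ is related to values from two different blocks, and*
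2. *every block contains a value that is related to some $y$.*

**Theorem 1** *Let $X$ and $Y$ be discrete, and suppose that $Y \perp\!\!\!\perp Z \mid X$. Then $X \perp\!\!\!\perp Z \mid Y$ if and only if $\Re$ defines an equivalent partition in $Y_{dom}$ to the $Z$-partition of $X_{dom}$.*

**Proof:**

$$
\begin{aligned}
X \perp\!\!\!\perp Z \mid Y
\;&\overset{(a)}{\Longleftrightarrow}\; \text{for each } y,\ P(Z \mid x,y) \text{ is the same for all } x \text{ related to } y\\
&\overset{(b)}{\Longleftrightarrow}\; \text{for each } y,\ P(Z \mid x) \text{ is the same for all } x \text{ related to } y\\
&\overset{(c)}{\Longleftrightarrow}\; \Re \text{ defines an equivalent partition to the } Z\text{-partition.}
\end{aligned}
$$

(a) The distributions $P(Z \mid x,y)$, weighted by $P(x \mid y)$, have average $P(Z \mid y)$. They all equal their average exactly when they equal one another.

(b) By hypothesis, $P(Z \mid x,y) = P(Z \mid x)$ for related $x$ and $y$.

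(c) The second line is condition 1 of Definition 3. Condition 2 always holds, since $\sum_y P(x,y) = P(x) > 0$ for every $x$. ∎

Theorem 2 of [LDMM06] is the special case in which $X \not\perp\!\!\!\perp Z$ is also assumed.

### 4.2 COMPARISON WITH EARLIER PROOFS

The original proof is already elementary, and both of our ingredients occur in it: averaging in its Eq. (10), and substitution of the hypothesis in its Eq. (13). The saving comes from their order. The report substitutes first and then evaluates the resulting sum block by block. We apply the averaging first, where it needs no hypothesis and is reversible. This eliminates $P(Z \mid y)$ from the problem before any partition is mentioned.

As a result, the following parts of the original argument disappear:

- the partition of $Y_{dom}$ and the matching of its blocks with those of $X_{dom}$;
- the index variable $\kappa_Z$ and the auxiliary identity $P(Z \mid X) = P(Z \mid \kappa_Z(X))$;
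- the restriction of the sum to matching blocks, in Eqs. (11) and (12) of the report;
- the separate proof of necessity by contradiction.

A proof through the double Markov lemma also needs more steps. It must construct $J$, show that each of $X$ and $Y$ determines it, and verify $X,Y \perp\!\!\!\perp Z \mid J$. It must then translate between the existence of such a $J$ and the two sides of Theorem 1. The chain above passes through no such intermediate object.

### 4.3 EQUIVALENT INFORMATION

The matching of blocks that the original proof uses as a tool can be read off afterwards.

**Proposition 1** *Let $X$ and $Y$ be discrete, with $Y \perp\!\!\!\perp Z \mid X$ and $X \perp\!\!\!\perp Z \mid Y$. Then $P(Z \mid x) = P(Z \mid y)$ whenever $x \,\Re\, y$, and $\Re$ matches the blocks of the $Z$-partitions of $X_{dom}$ and $Y_{dom}$ one to one.*

**Proof:**
For related values, both distributions equal $P(Z \mid x,y)$. Label each block of either partition by its distribution of $Z$. Related values have the same label, and every value is related to some value of the other variable. The two partitions therefore have the same set of labels, and $\Re$ connects exactly the blocks whose labels agree. ∎

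The report also considers the intersection condition with an additional conditioning variable.

**Corollary 1** *Let $X$, $Y$ and $W$ be discrete, with $Y \perp\!\!\!\perp Z \mid X,W$. Then $X \perp\!\!\!\perp Z \mid Y,W$ if and only if, for every $w$ of positive probability, the relation $P(x,y \mid w) > 0$ defines an equivalent partition to the $Z$-partition of $X_{dom}$. Here the domains and the $Z$-partition are taken under $P(\cdot \mid w)$.*

**Proof:**
Each of the two independencies holds exactly when its counterpart without $W$ holds under every $P(\cdot \mid w)$. Apply Theorem 1 to each of these distributions. ∎

### 4.4 NON-DISCRETE VARIABLES

For general variables the relation $P(x,y)>0$ can be empty, so the statement has to be rephrased. In the discrete case, condition 1 says that $Y$ determines $P(Z \mid X)$, and in this form the argument carries over. The result is a version of the known measure-theoretic characterization (see [Daw80] and the introduction of [HZ26]). The equalities of Definition 1 are now required almost surely, for each event $\{Z \in C\}$.

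**Proposition 2** *Let $X$, $Y$ and $Z$ be arbitrary random variables with $Y \perp\!\!\!\perp Z \mid X$. Then $X \perp\!\!\!\perp Z \mid Y$ if and only if, for every measurable $C$, the variable $P(Z \in C \mid X)$ almost surely equals a measurable function of $Y$.*

**Proof:**
The conditional expectation of $P(Z \in C \mid X,Y)$ given $Y$ is $P(Z \in C \mid Y)$. These two variables therefore agree almost surely exactly when the first is almost surely a measurable function of $Y$. By hypothesis, the first equals $P(Z \in C \mid X)$ almost surely. ∎

## 5 CONCLUSIONS

For discrete $X$ and $Y$, the independence $X \perp\!\!\!\perp Z \mid Y$ and the equivalent partition condition each say that a family of distributions is constant over the values of $X$ related to a given $y$. Under $Y \perp\!\!\!\perp Z \mid X$ the two families coincide. This proves both directions of the theorem of Lemeire, Dirkx, Maes and Meganck with one average and one substitution.
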